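# Sharp Exponents for the Price of Stochastic Dominance in Polynomial Surrogate Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A surrogate that stochastically dominates a model output is conservative for a whole family of risk measures, but it is less accurate than the least-squares fit. We determine the worst-case loss, up to constants, for total-degree polynomials. Suppose that $|f|\le1$ on $[-1,1]^d$, that the inputs are independent and either all arcsine or all uniform, and that the unconstrained $L^2$ error is at most $\epsilon\le1$. In the limit of high degree, the worst-case constrained error has order $\epsilon^\gamma$. The exponent is $\min\{2/3,4/(d+4)\}$ for first-order dominance. For second-order dominance it is $4/5$ when $d=1$ and $2/3$ when $d\ge2$. It is $(2d+4)/(3d+4)$ for third-order dominance and $1$ for every higher order. For arcsine inputs we prove matching upper and lower bounds at every degree $n\ge3$ and every $\epsilon$. The upper bounds need no smoothness, and the lower bounds use smooth functions. For orders up to three, except first order in one dimension, a generic continuous function exhibits the loss along a subsequence of degrees.

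**Keywords:** stochastic dominance, surrogate models, polynomial chaos, risk, one-sided approximation, lower bounds

## 1 Introduction

Safety assessments often replace an expensive model $f$ by a surrogate $\hat f$. An error that understates risk is then more harmful than one that overstates it. Jakeman, Kouri and Huerta [1] address this by fitting $\hat f$ with least squares, subject to the constraint that the law of $\hat f(X)$ stochastically dominates the law of $f(X)$. One fit then serves stakeholders with different risk preferences.

The cost of this constraint is estimated in [1, Proposition 4.1]. The squared error is bounded by $\tau+\delta^2$, where $\tau$ is the mean-squared error of the unconstrained fit and $\delta$ is its uniform error. That paper summarizes its theory by saying that the bias decays at the rate of the $L^2$ error. However, $\delta$ can be much larger than $\sqrt\tau$, and it need not tend to zero. This leaves open whether $\delta$ can be replaced by $\sqrt\tau$ and, if not, what the $L^2$ error alone does guarantee.

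Several lines of work bear on this question. Shifting a surrogate to make it conservative is studied in [2, 3] and reviewed in [4]. One-sided approximation theory [5] treats the stronger constraint $\hat f\ge f$, whose cost is governed by averaged moduli of smoothness and is not controlled by the $L^2$ error. Sagiv [6] bounds Wasserstein distances between the laws of $f(X)$ and $\hat f(X)$ by norms of $f-\hat f$, without ordering the laws.

The closest quantitative results that we know are those of Bouchitté, Jimenez and Rajesh [7] and Jylhä and Rajala [8]. They bound the $\infty$-Wasserstein distance, and hence the constant shift needed for dominance, in terms of an average transport cost. On the line, a density bounded below gives the power $2/3$ of the quadratic Wasserstein distance. These results require a lower bound on the mass of small intervals. For the law of a polynomial, that bound deteriorates with the degree, and a constant shift is no longer enough.

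The main contributions of this paper are:

- The worst-case $L^2$ error under dominance of every order, in every dimension, for bounded models with arcsine inputs. For uniform inputs we obtain the same exponents in the limit of high degree.
- Explicit smooth examples for which, with arcsine inputs, the term $\delta^2$ of [1] is attained up to a constant while $\tau/\delta^2\to0$.
- A proof that the loss also occurs for a fixed continuous function, along a subsequence of degrees, under the restrictions of Theorem 3.3.

Section 2 defines the problem, Section 3 states the error bounds, and Section 4 describes the extremal examples. Section 5 concludes. All proofs are in the appendices.

## 2 Conservative Polynomial Surrogates

Let $X$ have $d$ independent coordinates in $[-1,1]$. They are either all arcsine distributed (Chebyshev chaos) or all uniform (Legendre chaos). We write $\|\cdot\|$ for the $L^2$ norm under the law of $X$, and $V_n$ for the polynomials of total degree at most $n$. We set $K:=n^d$, which is comparable to $\dim V_n$. Positive constants $c,C$ depend only on $d$ and the order $m$ below, unless stated otherwise. The symbol $\asymp$ denotes two-sided bounds with such constants.

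### 2.1 Stochastic Orders

For an integer $m\ge1$ and $t\in\mathbb R$, let
$$\psi_t(y)=\mathbb 1\{y>t\}\quad(m=1),\qquad \psi_t(y)=(y-t)_+^{m-1}\quad(m\ge2).$$
We write $\hat f\succeq_m f$ if
$$\mathbb E\,\psi_t(\hat f(X))\ge\mathbb E\,\psi_t(f(X))\qquad\text{for all }t\in\mathbb R. \tag{1}$$
The cases $m=1,2$ are the constraints of [1]. The first protects every probability of failure, and the second protects the average value-at-risk at every level. Higher orders, which [1] mentions as an extension, protect higher moments of the exceedance. See [9, 10] for optimization under such constraints.

### 2.2 Measuring the Price of Dominance

Define
$$E_n(f)=\inf_{p\in V_n}\|f-p\|,\qquad E_n^{(m)}(f)=\inf\{\|f-\hat f\|:\hat f\in V_n,\ \hat f\succeq_m f\}.$$
In an orthonormal basis, $E_n^{(m)}(f)^2-E_n(f)^2$ is the squared distance between the constrained and unconstrained coefficient vectors. Shifting the least-squares fit by its uniform error $\delta$, as in [1], gives
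$$E_n^{(m)}(f)^2\le E_n(f)^2+\delta^2. \tag{2}$$
The best possible bound in terms of the $L^2$ error alone is
$$\mathcal P_m(n,\epsilon):=\sup\{E_n^{(m)}(f): f\text{ measurable},\ |f|\le1,\ E_n(f)\le\epsilon\}.$$

## 3 Sharp Error Bounds

### 3.1 The Worst-Case Error

Set
$$\kappa=\max\{1,d/2\}\quad(m=1),\qquad \kappa=\frac{d}{\max\{2,\,d+2m-4\}}\quad(m\ge2),$$
and
$$a_m=\epsilon^{2/(2+\kappa)}\quad(m\le3),\qquad a_m=\big(\epsilon K^{-(m-3)\kappa/4}\big)^{2/(2+(m-2)\kappa)}\quad(m\ge4).$$

**Theorem 3.1.** *Let $d,m\ge1$, $n\ge3$ and $0<\epsilon\le1$.*

*(a) For arcsine inputs,*
$$\mathcal P_m(n,\epsilon)\asymp\epsilon+a_m+K^{-1/2}.$$

*(b) For uniform inputs,*
$$c\,\epsilon\le\mathcal P_m(n,\epsilon)\le C(\epsilon+a_m+K^{-1/2}+n^{-1}).$$
*If $m\le3$, then also $\mathcal P_m(n,\epsilon)\ge c\,a_m$.*

*All lower bounds remain valid if $f$ is required to be infinitely differentiable.*

Letting $n\to\infty$ gives the following.

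**Corollary 3.2.** *For either input law and $0<\epsilon\le1$, the lower and upper limits of $\mathcal P_m(n,\epsilon)$ as $n\to\infty$ both have order $\epsilon^\gamma$. Here $\gamma=2/(2+\kappa)$ for $m\le3$ and $\gamma=1$ for $m\ge4$.*

Table 1: The exponent $\gamma$.

| Order | $d=1$ | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|---|
| $m=1$ | $2/3$ | $2/3$ | $4/7$ | $4/(d+4)$ |
| $m=2$ | $4/5$ | $2/3$ | $2/3$ | $2/3$ |
| $m=3$ | $6/7$ | $4/5$ | $10/13$ | $(2d+4)/(3d+4)$ |
| $m\ge4$ | $1$ | $1$ | $1$ | $1$ |

The first-order exponent tends to zero with the dimension, while the second- and third-order exponents never fall below $2/3$. From order four onward, a tall narrow peak can satisfy the constraint at small $L^2$ cost. The exponent $1$ therefore reflects a weakness of these constraints.

Theorem 3.1 also shows that $E_n^{(m)}(f)\to0$ for every bounded measurable $f$, which does not follow from (2). The pointwise constraint $\hat f\ge f$ admits no comparable bound. Narrow unit bumps on a fine grid have arbitrarily small norm, but by (4) below every majorant in $V_n$ has norm at least $c$.

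### 3.2 A Fixed Model

The extremal functions in Theorem 3.1 depend on $n$. The next result shows that the loss persists for one function.

**Theorem 3.3.** *Let $m\le3$, $(m,d)\ne(1,1)$ and $s>0$, and take either input law. For every $f$ in a dense $G_\delta$ subset of $C([-1,1]^d)$, there are infinitely many $n$ with*
$$E_n(f)<n^{-s}\qquad\text{and}\qquad E_n^{(m)}(f)>\frac{n^{-\gamma s}}{\log n}.$$

For arcsine inputs and $\gamma s\le d/2$, Theorem 3.1 shows that this is optimal up to the logarithm. The theorem concerns a subsequence. It makes no claim about classes in which $E_n(f)\le n^{-s}$ holds for all $n$.

## 4 Extremal Examples

The examples perturb a polynomial with many equal extrema, so that a repair must be paid for in many places. With $T_n$ the Chebyshev polynomial, let
$$G(x)=\frac1{2d}\sum_{i=1}^dT_n(x_i)\in V_n,\qquad -\tfrac12\le G\le\tfrac12 .$$
Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For $0<a\le1/4$, define
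$$f_{n,a}=G+a\cdot\begin{cases}\zeta(G/a),&m=1,\ d=1,\\ \zeta\big((G+\frac12)/a\big),&m=1,\ d\ge2,\\ \zeta\big((\frac12-G)/\ell\big),&m\ge2.\end{cases}$$
The perturbation sits at the median, the minima and the maxima of $G$, respectively. To specify $\ell$, put
$$\xi(a)=a^{m-2}K^{(m-3)/2}\qquad(m\ge3).$$
We take $\ell=a$ if $(m,d)=(2,1)$, $\ell^{d/2}=a$ if $m=2$ and $d\ge2$, and $\ell^{m-2+d/2}=\xi(a)$ if $m\ge3$.

**Proposition 4.1.** *Let $n\ge3$. If $m\ge4$, assume arcsine inputs and $\xi(a)\le1$. Then*
$$\|f_{n,a}-G\|^2\le\begin{cases}Ca^{2+\kappa},&m\le3,\\ Ca^2\xi(a)^\kappa,&m\ge4,\end{cases}$$
*and every $\hat f\in V_n$ with $\hat f\succeq_mf_{n,a}$ satisfies $\|\hat f-G\|\ge ca$.*

For arcsine inputs, the projection of $f_{n,a}-G$ onto $V_n$ involves only $1,T_n(x_1),\dots,T_n(x_d)$, by periodicity in the angles $\arccos x_i$. Its coefficients are at most $2a$ in size, so $\delta\le Ca$. Together with (2), this gives, as $a\to0$,
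$$E_n^{(m)}(f_{n,a})\asymp\delta\asymp a,\qquad E_n(f_{n,a})=o(\delta).$$
Thus the uniform error in (2) cannot be replaced by a multiple of the $L^2$ error. The proof uses (1) only at thresholds in $[-1,1]$, so it also applies to the formulation of [1] with that compact set of thresholds.

## 5 Conclusions

For bounded models with arcsine or uniform inputs, dominance of order one, two or three costs a power of the $L^2$ error in the worst case, and Table 1 gives that power. We have treated the population problem, with accuracy measured in $L^2$. We have not determined the sharp dependence on $n$ for uniform inputs, and our results do not cover Gaussian inputs.

## Appendix A Polynomial Inequalities

Substitute $x_i=\cos\varphi_i$ and work on the torus $(\mathbb R/2\pi\mathbb Z)^d$. The input law becomes the probability measure $\mu$ with density proportional to $\prod_i|\sin\varphi_i|^\alpha$. Here $\alpha=0$ for arcsine inputs and $\alpha=1$ for uniform inputs. All integrals are taken against $\mu$.

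Divide the torus into the $K$ *cells* $Q_j=\prod_i[2\pi j_i/n,2\pi(j_i+1)/n)$, for $j\in(\mathbb Z/n\mathbb Z)^d$. Let $Q^*$ be the union of $Q$ and its neighbors, $3^d$ cells in all. We have
$$\mu(Q_j)\asymp K^{-1}\prod_i\big(|\sin(2\pi j_i/n)|+1/n\big)^\alpha .$$
Consequently $\mu(Q_j)\le C\mu(Q_k)\prod_i(1+|j_i-k_i|)$, with cyclic distances. The density on $Q$ is at most $CK\mu(Q)$, and every subcube of $Q$ with side $\eta/n$ has mass at least $c_\eta\mu(Q)$.

Let $\Lambda$ be convolution, over the cell index, with $\omega(j)=\prod_i(1+|j_i|)^{-3}$. Then $\omega*\omega\le C\omega$. By the mass comparison above and Young's inequality, $\Lambda$ is bounded for the norm $(\sum_Q\mu(Q)v_Q^2)^{1/2}$. Define
$$A_Q(p)=\Big(\frac1{\mu(Q)}\int_Qp^2\Big)^{1/2},\qquad B_Q(p)=\max_{0\le k\le2}n^{-k}\sup_{Q^*}|D^kp|,$$
where derivatives are taken in $\varphi$.

The next lemma uses standard tools. Part (a) is a local Marcinkiewicz–Zygmund inequality (compare [11]), and part (b) is the usual kernel construction of one-sided approximation [5].

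**Lemma A.1.** *(a) Every $p\in V_n$ satisfies*
$$B_Q(p)\le C\,(\Lambda A(p))_Q. \tag{3}$$
*In particular,*
$$\sum_Q\mu(Q)\sup_Q|p|^2\le C\|p\|^2. \tag{4}$$
*(b) If $h\ge0$ is constant on each cell, there is $P\in V_n$ with $P\ge h$ and $\|P\|\le C\|h\|$.*

*Proof.* (a) Put $S_Q=\sup_Q|p|$. The trigonometric polynomial $p$ is reproduced by the kernel with Fourier coefficients $\chi(\cdot/n)$, where $\chi$ is a smooth cutoff equal to one on $[-1,1]^d$. By Poisson summation, derivatives of order $k\le2$ of this kernel are bounded by $Cn^{d+k}\prod_i(1+n|\varphi_i|)^{-3}$. Hence $B(p)\le C\Lambda S$.

Considering a subcube of side $\eta/n$ that contains a maximizer of $|p|$ gives $S_Q\le C\eta B_Q(p)+C_\eta A_Q(p)$. Applying $\Lambda$ yields
$$\Lambda S\le C\eta\Lambda S+C_\eta\Lambda A(p).$$
For small $\eta$ the first term can be absorbed, which proves (3). Boundedness of $\Lambda$ gives (4).

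(b) Let $N=\lceil n/(2d)\rceil$ and $J(y)=\big(\sin(Ny/2)/(N\sin(y/2))\big)^4$. This kernel has degree $2(N-1)\le n/d$. It is at least $(2/\pi)^4$ for $|y|\le\pi/n$, and at most $C(1+n|y|)^{-4}$ for $|y|\le\pi$. If $z_Q$ is the center of $Q$, then
$$P_0=(\pi/2)^{4d}\sum_Qh_Q\prod_iJ(\varphi_i-z_{Q,i})$$
satisfies $h\le P_0\le C\Lambda h$. Let $P$ be the sum of $P_0$ over the $2^d$ coordinate reflections, which preserve $\mu$. Then $P$ is even in each angle, so it belongs to $V_n$, and it has the required properties. □

## Appendix B Proofs of the Lower Bounds

Call a function *periodic* if it has period $2\pi/n$ in each angle, and let $\langle\cdot\rangle$ denote the Lebesgue average on the torus. For periodic $F\ge0$,
$$\int_QF\le C\mu(Q)\langle F\rangle,\qquad \int F\ge c\langle F\rangle. \tag{5}$$
The first inequality is the density bound above. The second follows from $n^{-1}\sum_k|\sin(y+2\pi k/n)|\ge n^{-1}\sum_k\sin^2(y+2\pi k/n)=1/2$ for $n\ge3$.

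The extrema of $G=(2d)^{-1}\sum_i\cos n\varphi_i$ are nondegenerate, so
$$\big\langle\mathbb 1\{\tfrac12\pm G\le y\}\big\rangle\asymp y^{d/2}\qquad(0<y\le1). \tag{6}$$
For $d=1$, we also have $\langle\mathbb 1\{0\le\pm G\le y\}\rangle\asymp y$ for $0<y\le1$.

**Proof of Proposition 4.1.** The bounds on $\|f_{n,a}-G\|$ follow from these volume estimates. For $m\ge2$, the squared norm is at most $Ca^2\ell^{d/2}$.

Let $\hat f\succeq_mf_{n,a}$, and put
$$S_Q=\sup_Q|\hat f-G|,\qquad\sigma^2=\sum_Q\mu(Q)S_Q^2 .$$
By (4), it suffices to prove $\sigma\ge ca$.

*Case $m=1$, $d\ge2$.* We have $f_{n,a}\ge-\frac12+a$ everywhere. Dominance and continuity force $\hat f\ge-\frac12+a$ everywhere. Each cell contains a point where $G=-\frac12$, so $S_Q\ge a$ for every $Q$.

*Case $m=1$, $d=1$.* We have $f_{n,a}>0$ wherever $G>-a$. The constraint at $t=0$ and (5) give
$$ca\le\mu(\hat f>0)-\mu(G>0)\le\sum_Q\mu\big(Q\cap\{-S_Q<G\le0\}\big)\le C\sigma .$$

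*Case $m\ge2$.* Put $q=m-2$, $u=\frac12-G$ and $t=\frac12-\ell$. The difference $\psi_t(f_{n,a})-\psi_t(G)$ is nonnegative, and it is at least $a(\ell/2)^q$ on $\{u\le\ell/2\}$. Its integral is therefore at least $ca\ell^{q+d/2}$.

For $b\ge0$,
$$\psi_t(G+b)-\psi_t(G)\le(q+1)\,b\,(\ell+b)^q\,\mathbb 1\{u\le\ell+b\}.$$
By (6), the Lebesgue average of the right side is at most $C\big(b\ell^{q+d/2}+b^{q+1}\min\{1,b\}^{d/2}\big)$. Apply this on each cell with $b=S_Q$. Then (1) and (5) give
$$ca\ell^{q+d/2}\le\sigma\ell^{q+d/2}+\sum_Q\mu(Q)S_Q^{q+1}\min\{1,S_Q\}^{d/2}. \tag{7}$$
We bound the last sum in three cases.

- If $(m,d)=(2,1)$, it is at most $\sigma^{3/2}$, so $ca^{3/2}\le\sigma a^{1/2}+\sigma^{3/2}$.
- If $m=2$ and $d\ge2$, or if $m=3$, it is at most $\sigma^2$, so $ca^2\le\sigma a+\sigma^2$.
- If $m\ge4$, all cells have mass $1/K$, so $S_Q\le\sigma\sqrt K$. The sum is at most $\sigma^{q+1}K^{(q-1)/2}$, so $c\le\sigma/a+(\sigma/a)^{q+1}$.

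In every case $\sigma\ge ca$. □

**Proof of the lower bounds in Theorem 3.1.** First take $f=\epsilon T_N(x_1)$. As $N\to\infty$, this function tends weakly to zero and its norm tends to $\epsilon/\sqrt2$. Hence $\mathcal P_m\ge\epsilon/2$.

Next suppose that $a_m>\epsilon$, since otherwise there is nothing more to prove about $a_m$. If $m\ge4$, then $a_m\xi(a_m)^{\kappa/2}=\epsilon$, so $\xi(a_m)<1$. Apply Proposition 4.1 with $a=c_0a_m$, where $c_0\le1/4$ is small enough that $\|f_{n,a}-G\|\le\epsilon$. This gives $\mathcal P_m\ge ca_m-\epsilon$. Combining it with $\mathcal P_m\ge\epsilon/2$ yields $\mathcal P_m\ge ca_m$.

Finally, take arcsine inputs and a smooth bump $0\le f\le1$ with maximum $1$ and arbitrarily small norm. Dominance of any order forces $\max\hat f\ge1$, and (4) then gives $\|\hat f\|\ge cK^{-1/2}$. □

**Proof of Theorem 3.3.** Adding a constant to a feasible surrogate shows that $E_n^{(m)}$ is 2-Lipschitz in the uniform norm. Therefore the set $\mathcal U_k$ of functions that satisfy both inequalities for some $n\ge k$ is open. By Baire's theorem, it suffices to prove that $\mathcal U_k$ is dense.

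Smooth functions $f_0$ that attain their maximum on an open set and their minimum on an open set are dense, by smooth truncation. We call these two sets the plateaus. Fix such an $f_0$ and $\lambda>0$, and put
$$f=f_0+\lambda f_{n,a},\qquad a=n^{-\gamma s}(\log n)^{-1/2}.$$
Then $\|f-f_0\|_\infty\le\lambda$. Constants may now depend on $f_0,\lambda,s$. The uniform distance from $f_0$ to $V_n$ is $O(n^{-L})$ for every $L$. Thus $E_n(f)\le Ca^{1/\gamma}+O(n^{-L})<n^{-s}$ for large $n$.

Let $\hat f\in V_n$ dominate $f$. Put $p=(\hat f-f_0)/\lambda-G$, $S_Q=\sup_Q|p|$ and $\sigma^2=\sum_Q\mu(Q)S_Q^2$. Approximating $f_0$ in $V_n$ and using (4) gives $\sigma\le C\|p\|+O(n^{-L})$. For large $n$, each plateau contains a union of cells with mass at least $c$ on which the density of $\mu$ is at least $c$.

If $m=1$, then $\hat f\ge\min f_0+\lambda(a-\frac12)$. Hence $S_Q\ge a$ on every cell in the lower plateau.

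If $m\ge2$, use the threshold $\max f_0+\lambda(\frac12-\ell)$. The upper plateau supplies the left side of (7), with a smaller constant. By convexity, the increase caused by adding $\lambda S_Q$ to $f_0+\lambda G$ is no larger than it would be if $f_0$ were equal to $\max f_0$ everywhere. So (7) holds again.

In both cases $\sigma\ge ca$. Therefore, for large $n$,
$$\|\hat f-f\|\ge ca-Ca^{1/\gamma}-O(n^{-L})>2n^{-\gamma s}/\log n,$$
and $f\in\mathcal U_k$. □

## Appendix C Proof of the Upper Bounds

Let $|f|\le1$, let $g\in V_n$ be its least-squares fit, and put $r=f-g$, so that $\|r\|\le\epsilon$. We construct $h\ge0$, constant on cells, such that $g+h$ satisfies (1) under $\mu$ and
$$\|h\|\le C(\epsilon+a_m+K^{-1/2}+\alpha/n). \tag{8}$$
Lemma A.1(b) then provides $P\ge h$, and $\hat f=g+P$ proves the theorem.

### C.1 Regular Cells

Since $A_Q(g)\le1+A_Q(r)$, inequality (3) gives a constant $B\ge1$ with
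$$B_Q(g)\le B/2+C(\Lambda A(r))_Q .$$
Call $Q$ *regular* if $B_Q(g)\le B$ and, when $\alpha=1$, the set $Q^*$ is at distance at least $1/n$ from the zeros of the density. Let $\Omega_0$ be the union of the regular cells, and put
$$h_0=\sum_{Q\text{ not regular}}(B_Q(g)+1)\mathbb 1_Q .$$
If $B_Q(g)>B$, then $B_Q(g)+1\le C(\Lambda A(r))_Q$. The remaining irregular cells have total mass at most $C\alpha n^{-2}$. Hence $\|h_0\|\le C(\epsilon+\alpha/n)$.

Write $\tilde g=g+h_0$. Off $\Omega_0$ we have $\tilde g\ge1\ge f$. On $\Omega_0$ we have $\tilde g=g$, $|g|\le B$ and $|r|\le2B$. In particular, $\tilde g\ge-B$ everywhere. For regular $Q$, let $M_Q=\sup_Qg$.

**Lemma C.1.** *Let $Q$ be regular, let $y$ be a value of $g$ on the closure of $Q$, and let $0<\eta\le2B$. Then*
$$\mu\big(Q^*\cap\{g\ge y-\eta\}\big)\ge c\,\eta^{d/2}\mu(Q), \tag{9}$$
$$\mu\big(Q^*\cap\{|g-y|\le\eta\}\big)\ge c\,\eta^{\max\{1,d/2\}}\mu(Q). \tag{10}$$

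*Proof.* By monotonicity we may assume $\eta\le1$. Center the coordinates at a point where $g=y$, and rescale them by $n$. The unit ball then lies in $Q^*$, where $\mu$ is comparable to $\mu(Q)$ times volume. The gradient and Hessian of $g$ are bounded there by a constant $H\ge1$.

On the half ball $\{|z|\le\sqrt{\eta/H},\ \nabla g(0)\cdot z\ge0\}$ we have $g\ge y-\eta$. This proves (9).

For (10), put $v=|\nabla g(0)|$. If $v\le\sqrt\eta$, use the ball of radius $\sqrt\eta/(2H)$.

Otherwise let $e=\nabla g(0)/v$ and $\lambda=v/(8H)$. Consider the cylinder of points $z'+se$ with $z'\perp e$, $|z'|\le\lambda$ and $|s|\le2\lambda$. On it, $v/2\le\partial_eg\le2v$. Also $|g(z')-y|\le v\lambda/16$. Each line in the direction $e$ therefore crosses the level $y$ at some $|s|\le\lambda/8$. It remains within $\eta$ of that level for a length at least $\min\{\lambda,\eta/(2v)\}\ge c\eta/v$. The resulting volume is at least $cv^{d-2}\eta$. This is at least $c\eta^{d/2}$ if $d\ge2$, and at least $c\eta$ if $d=1$. □

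Below, $\Gamma\ge1$ is a large constant fixed at the end of each argument. The constants $c,C$ do not depend on $\Gamma$, whereas $C_\Gamma$ may.

### C.2 First Order, and Second Order in One Dimension

Assume $m=1$ or $(m,d)=(2,1)$. We raise each regular cell by an amount set by its own error. This handles thresholds that do not lie far above the values of $g$ on that cell. For the other thresholds, we raise a small selection of cells further.

*Step 1: local shifts.* For regular $Q$, define
$$e_Q^2=\epsilon^2+\frac1{\mu(Q)}\int_{Q^*}r^2,\qquad b_Q^{2+\kappa}=\Gamma e_Q^2,\qquad U_Q=M_Q+b_Q .$$
Since $\sum_Q\mu(Q)e_Q^2\le C\epsilon^2$, Hölder's inequality gives
$$\sum_Q\mu(Q)b_Q^2\le C_\Gamma a_m^2. \tag{11}$$

*Step 2: selection.* Let $b\le2B$ range over integer powers of two, and put $o_{Q,b}=\mu(Q\cap\{b<r\le2b\})$. Then $\sum_bb^2o_{Q,b}\le e_Q^2\mu(Q)$. In particular,
$$\Gamma b^{-\kappa}o_{Q,b}\le\mu(Q)\qquad\text{whenever }b\ge b_Q. \tag{12}$$

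For each $b$, sort the regular cells with $b_Q\le b$ into bins according to the interval $[jb,(j+1)b)$ that contains $U_Q$. There are at most $C/b$ nonempty bins.

Traverse each bin in increasing order of $U_Q$. *Mark* the current cell at scale $b$ if the mass marked so far in this bin is less than $\Gamma b^{-\kappa}\sum o_{Q,b}$, where the sum includes the current cell and its predecessors. By (12) and induction, every initial segment $\mathcal I$ of a bin satisfies
$$\Gamma b^{-\kappa}\sum_{\mathcal I}o_{Q,b}\ \le\sum_{Q\in\mathcal I\text{ marked}}\mu(Q)\ \le\ \Gamma b^{-\kappa}\sum_{\mathcal I}o_{Q,b}+\frac CK. \tag{13}$$

Let $\hat b_Q$ be the largest scale at which $Q$ is marked, or zero if there is none. Set
$$h=h_0+8\sum_{Q\text{ regular}}(b_Q+\hat b_Q)\mathbb 1_{Q^*}.$$
The upper bound in (13) gives
$$\sum_Q\mu(Q)\hat b_Q^2\le\Gamma\sum_Q\sum_{b\ge b_Q}b^{2-\kappa}o_{Q,b}+\frac CK\sum_bb\le\sum_Q\mu(Q)b_Q^2+\frac CK .$$
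Together with (11) and the bounded overlap of the sets $Q^*$, this proves (8) once $\Gamma$ is fixed.

*Step 3: losses.* Fix $t$ and put $\Delta=\psi_t(g+h)-\psi_t(f)$. A point with $\Delta<0$ lies in a regular cell $Q$ and satisfies $f>t$ and $r>8b_Q$. At such a point $|\Delta|\le r^{m-1}$.

Call a regular cell *of type I* if $U_Q\ge t$ and it contains such a point. Set $\beta_Q=b_Q$ for these cells. Then $\beta_Q\le2B$, and if $m=1$, also $\inf_Qg\le t-8b_Q$. Chebyshev's inequality gives
$$\int_Q\Delta_-\le b_Q^{m-3}e_Q^2\mu(Q)=\Gamma^{-1}\beta_Q^{\kappa+m-1}\mu(Q).$$

Now consider a point with $\Delta<0$ in a regular cell with $U_Q<t$. Choose $b$ with $b<r\le2b$. Then $b\ge b_Q$ and $t<M_Q+2b$, so $U_Q\in(t-2b,t)$.

Let $\mathcal I_b$ consist of the cells with $U_Q<t$ in those scale-$b$ bins whose intervals meet $(t-2b,t)$. This is a union of initial segments. By (13), the loss from all such points at scale $b$ is at most
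$$(2b)^{m-1}\sum_{\mathcal I_b}o_{Q,b}\le\frac2\Gamma\,b^{\kappa+m-1}\sum_{Q\in\mathcal I_b\text{ marked at scale }b}\mu(Q).$$
Call $Q$ *of type II* if it occurs in the last sum for some $b$, and let $\beta_Q$ be the largest such $b$. These cells satisfy
$$b_Q\le\beta_Q\le\hat b_Q,\qquad M_Q+b_Q<t<M_Q+4\beta_Q .$$
Summing the geometric series in $b$ gives
$$\int\Delta_-\le\frac C\Gamma\sum_{Q\text{ of type I or II}}\beta_Q^{\kappa+m-1}\mu(Q). \tag{14}$$

*Step 4: gains.* Let $Q$ have either type and write $\beta=\beta_Q$. Then $h\ge8\beta$ on $Q^*$. We choose a set $Z\subset Q^*$ with $\mu(Z)\ge c\beta^\kappa\mu(Q)$, as follows.

- If $m=1$ and $Q$ has type I, apply (10) with $y=t-\beta$ and $\eta=\beta/2$. This value is attained because $\inf_Qg\le y\le M_Q$.
- If $m=1$ and $Q$ has type II, take $Z=Q$ when $\inf_Qg\ge M_Q-\beta$. Otherwise apply (10) with $y=M_Q-\beta$ and $\eta=\beta$.
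- If $m=2$, apply (9) with $y=M_Q$ and $\eta=\beta$.

For $m=1$ we have $t-6\beta<g\le t-b_Q/2$ on $Z$. For $m=2$ we have $g\ge t-5\beta$ on $Z$.

Remove from $Z$ the points where $r>b_Q/2$. Their mass is at most
$$4b_Q^{-2}e_Q^2\mu(Q)\le4\Gamma^{-1}\beta^\kappa\mu(Q),$$
so for large $\Gamma$ at least half of $Z$ remains. On the remainder, $f\le t<g+h$ if $m=1$, and $\Delta\ge\min\{g+h-t,\,h-r\}\ge3\beta$ if $m=2$. Thus
$$\int_{Q^*}\Delta_+\ge c\beta_Q^{\kappa+m-1}\mu(Q).$$
Each point belongs to at most $3^d$ of the sets $Q^*$. Comparing with (14) shows that $\int\Delta\ge0$ for a sufficiently large $\Gamma$, independent of $t$. □

### C.3 Second Order in Higher Dimensions

Assume $m=2$ and $d\ge2$, and put $a=a_2=\epsilon^{2/3}$. We split the residual at the level $a$, as in the proof of [6, Theorem 3]. Since $f\le\tilde g+a+(r-a)_+$,
$$\int\psi_t(f)\le\int\psi_t(\tilde g+a)+\epsilon^2/a=\int\psi_t(\tilde g+a)+a^2 .$$
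Choose a union of cells $Z$ with $a^2\le\mu(Z)\le a^2+C/K$, and set $h=h_0+a+(B+2)\mathbb 1_Z$. For $t\le1$, the last term of $h$ increases $\psi_t$ by at least one on $Z$, because $\tilde g\ge-B$. For $t>1$, the constraint is trivial. Hence (1) and (8) hold. □

### C.4 Orders Three and Higher

Put $q=m-2\ge1$, $a=\max\{a_m,\epsilon,K^{-1/2}\}$ and $\xi=\xi(a)$. Then $\kappa=d/(d+2q)$, and
$$\epsilon\le a\xi^{\kappa/2},\qquad\epsilon^2\le a^2\le a\xi. \tag{15}$$
We may assume that $\Omega_0$ is nonempty, and we need only consider $t\le1$.

Let $\rho=r_+\mathbb 1_{\Omega_0}$ and $w_t=(\tilde g-t)_+^q$. Since $f\le\tilde g+\rho$ and $\rho\le2B$,
$$\int\big(\psi_t(f)-\psi_t(\tilde g)\big)\le C\int w_t\rho+C\int\rho^{q+1}\le C\int w_t\rho+Ca\xi. \tag{16}$$

For regular $Q$, define
$$W_Q(t)=\frac1{\mu(Q)}\int_{Q^*}w_t,\qquad R(t)^2=\sum_{Q\text{ regular}}\mu(Q)W_Q(t)^2 .$$
The functions $W_Q$ and $R$ are continuous and nonincreasing. They vanish for large $t$ and tend to infinity as $t\to-\infty$. Choose $t_j$ with $R(t_j)=2^j\xi$ for $j\ge0$, and set
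$$h_1=\Gamma\epsilon+\Gamma a\sum_{j\ge0}\frac{2^{-j\kappa/2}}{2^j\xi}\sum_{Q\text{ regular}}W_Q(t_j)\mathbb 1_{Q^*}.$$
The series converges geometrically, and $\|h_1\|\le C_\Gamma a$. We claim that
$$\int w_t\rho\le\frac C\Gamma\int w_th_1+Ca\xi. \tag{17}$$

If $t<-2B$, then $w_t\ge(|t|/2)^q$ everywhere and $w_t\le(3|t|/2)^q$ on $\Omega_0$. The term $\Gamma\epsilon$ in $h_1$ gives (17).

If $t\ge-2B$, put $\ell_Q=(M_Q-t)_+\le3B$. Applying (9) with $\eta=\ell_Q/2$, when this is positive, shows that $W_Q(t)\ge c\ell_Q^{q+d/2}$. Therefore
$$\int_Qw_t^2\le\ell_Q^q\mu(Q)W_Q(t)\le C\mu(Q)W_Q(t)^{2-\kappa}.$$
The Cauchy–Schwarz and Hölder inequalities, with (15), now give
$$\int w_t\rho\le C\epsilon R(t)^{1-\kappa/2}\le Ca\xi\,\big(R(t)/\xi\big)^{1-\kappa/2}.$$
This proves (17) when $R(t)\le\xi$.

Otherwise choose $j$ with $2^j\xi<R(t)\le2^{j+1}\xi$. Then $t<t_j$, so $W_Q(t)\ge W_Q(t_j)$ for every regular $Q$. The $j$th term of $h_1$ gives
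$$\int w_th_1\ge\Gamma a\,\frac{2^{-j\kappa/2}}{2^j\xi}R(t_j)^2=\Gamma a\xi\,2^{j(1-\kappa/2)},$$
and (17) follows.

Finally, choose a cell $Q_0$ of largest mass, so that $1/K\le\mu(Q_0)\le C/K$. Set
$$h_2=(B+1+\Gamma a\sqrt K)\mathbb 1_{Q_0},\qquad h=h_0+h_1+h_2 .$$
Since $a\sqrt K\ge1$, we have $\|h_2\|\le C_\Gamma a$. By convexity, adding $h_1$ to $\tilde g$ increases $\psi_t$ by at least $w_th_1$. Because $\tilde g\ge-B$ and $t\le1$, adding $h_2$ then increases it by at least $(\Gamma a\sqrt K)^{q+1}$ on $Q_0$. Thus
$$\int\big(\psi_t(g+h)-\psi_t(\tilde g)\big)\ge\int w_th_1+\Gamma a\xi .$$
For a sufficiently large $\Gamma$, this is at least the right side of (16), by (17). Hence (1) and (8) hold, and the proof of Theorem 3.1 is complete. □
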